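# Minimax Regret for Deterministic Finite-State and Pushdown Context Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimax coding regret, over all sequences, of models in which a deterministic finite-state or pushdown machine computes the context, and the distribution at each context is either completely unknown or known. Ergodicity is not assumed, and different states may share a context. First, we prove that the regret of every such model is $\lambda\log n+\mu\log\log n+\log A+o(1)$, with $\lambda\ge0$ rational, $\mu\ge0$ an integer and $A>0$. The pair $(\lambda,\mu)$ is computable when the known probabilities are rational, and every such pair occurs. Next, we show that Rissanen's formula holds when a generalized Jeffreys integral is positive, and that otherwise $\lambda$ is less than half the number of parameters. For finite-state machines with one unknown distribution per state, we give $\lambda$, $\mu$ and $A$ explicitly. Finally, we show that with two counters, or with hidden states, the coefficient of $\log n$ can be transcendental.

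## 1 Introduction

We ask what the stochastic complexity of a context model is when neither the data nor the recurrence of the contexts is restricted.

For a regular model with $d$ parameters, Rissanen [15] evaluated the minimax regret as

$$\frac d2\log\frac n{2\pi}+\log C_J+o(1),\tag{1}$$

where $C_J$ normalizes the Jeffreys prior. Xie & Barron [22] attained (1) on all sequences by modified Jeffreys mixtures for memoryless sources. Takeuchi, Kawabata & Barron [19] did so for FSMX models, and Takeuchi & Barron [17] for tree models. Jacquet & Szpankowski [12] found the constant for Markov chains by counting types. The results for general smooth families in [18] keep the maximum likelihood estimate in the interior. For finite-state schemes, Weinberger, Merhav & Feder [21] give bounds of order $(d/2)\log n$.

The key step in [19] is that the empirical frequencies of the contexts are close to positive stationary probabilities. This fails for a machine with transient states. It also fails for a machine with a stack, as is needed for nested data such as parse trees. One pushdown model can be positive recurrent, null recurrent or transient according to the parameter, and parameters near the transitions can dominate the regret.

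Our main result (Theorem 1) gives the form of the minimax regret up to $o(1)$ for all deterministic pushdown context models, in which each context has either a completely unknown or a known distribution. Theorem 2 says exactly when that form reduces to (1). Theorem 3 gives all the terms for finite-state machines with one unknown distribution per state. Theorem 4 shows that the description of the exponents is sharp, and that it fails for two counters and for hidden states. To our knowledge, the constant term had not been obtained for general reducible machines or for pushdown machines.

We do not use Laplace integration. We approximate the generating function of the Shtarkov sums, with arbitrarily small relative error, by integrals of semialgebraic functions. The asymptotic form of such integrals is known, whatever the singularities of the integrand.

## 2 Preliminaries

Let $\mathcal X$ be a finite alphabet and $\mathcal C$ a finite set of contexts. Each context $c$ has a nonempty set $\mathcal X_c\subseteq\mathcal X$ of permitted symbols and a probability vector $\eta_c=(\eta_c^a)_{a\in\mathcal X_c}$. There are two kinds of context.

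- At a *free* context, $k_c=|\mathcal X_c|-1\ge1$ and $\eta_c$ ranges over the whole simplex.
- At a *fixed* context, $\eta_c$ is a given positive vector.

Let $d=\sum_ck_c$. Sums and products involving $k_c$ always run over the free contexts. A context function $\sigma$ defines the model

$$p(x^n|\eta)=\prod_{t=1}^n\eta^{x_t}_{\sigma(x^{t-1})}.$$

We consider only strings in which every symbol is permitted, since the others have probability zero. Let $n_c^a$ count the occurrences of $a$ at context $c$. Put $n_c=\sum_an_c^a$ and $N=(n_c^a)$, and write $w^N=\prod_{c,a}(w_c^a)^{n_c^a}$.

A *deterministic pushdown machine* has finitely many states and stack symbols. It starts in a given state with only a bottom marker on the stack, and never removes that marker. Its *head* is the pair of its state and top symbol. A move changes the state and replaces the top symbol by a possibly empty word. A *silent* head has one move and reads nothing. A *reading* head is assigned a context $c$ and has one move for each $a\in\mathcal X_c$. We assume that no infinite run of silent moves is reachable.

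If $\sigma(x)$ is the context of the reading head reached after $x$, we call the model a *pushdown model*. If the stack is not used, we call it a *finite-state model*. Tree models, and in particular FSMX models, are finite-state models.

The minimax regret is

$$r_n=\min_q\max_{x^n}\log\frac{p(x^n|\hat\eta)}{q(x^n)}=\log S_n,\qquad S_n=\sum_{x^n}p(x^n|\hat\eta),$$

where $\hat\eta=\hat\eta(x^n)$ maximizes the likelihood and logarithms are natural. The minimum is attained by the normalized maximum likelihood (NML) distribution $p(x^n|\hat\eta)/S_n$ [16]. The sequence $S_n$ is nondecreasing, because

$$S_{n+1}\ge\sum_{x^n}\sum_ap(x^na|\hat\eta(x^n))=S_n .$$

Let $D(\eta)=\prod_{c\text{ free}}\prod_a(\eta_c^a)^{-1/2}$. The Dirichlet integral, as in [13], gives

$$p(x^n|\hat\eta)=\rho(N)\prod_c\Big(\frac{n_c+1}{2\pi}\Big)^{k_c/2}\int p(x^n|\eta)D(\eta)\,d\eta,\tag{2}$$

where $\rho(N)=\prod_{c\text{ free}}\big[\beta_{k_c}(n_c)\prod_a\alpha(n_c^a)\big]$ and, with $0^0=1$,

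$$\alpha(j)=\frac{\sqrt{2\pi}\,j^je^{-j}}{\Gamma(j+1/2)},\qquad \beta_k(j)=\frac{\Gamma(j+(k+1)/2)}{\sqrt{2\pi}\,j^je^{-j}(j+1)^{k/2}}.$$

By Stirling's formula, these positive sequences tend to 1. Hence $\rho$ lies between two positive constants, and $\rho\to1$ when all counts at free contexts tend to infinity. Summing (2) gives

$$S_n=(2\pi)^{-d/2}\int E_\eta\Big[\rho(N)\prod_c(n_c+1)^{k_c/2}\Big]D(\eta)\,d\eta.\tag{3}$$

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants. An *absorbing state* repeats one symbol forever.

## 3 Results

### 3.1 Minimax Regret

**Theorem 1** *For every pushdown model there are a rational $\lambda\ge0$, an integer $\mu\ge0$ and a constant $0<A<\infty$ such that*

$$r_n=\lambda\log n+\mu\log\log n+\log A+o(1).\tag{4}$$

*If the fixed probabilities are rational, an algorithm computes $(\lambda,\mu)$ from the model.*

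All proofs are in Section 5.

*Remark 1:* The constant term converges even when the machine is periodic.

*Remark 2:* Watanabe's expansion $\lambda\log n-(m-1)\log\log n+O(1)$ for singular models [20] concerns a fixed prior and a fixed true distribution. Formula (4) concerns the best code on the worst sequence, and its $\log\log n$ term has the opposite sign. We borrow his zeta function method for the computation of $(\lambda,\mu)$.

The next theorem identifies the models for which (1) is correct.

**Theorem 2** *For every pushdown model and every $\eta$ with positive entries, $(n_c/n)_{c\in\mathcal C}$ converges in distribution to a possibly random vector $\pi(\eta)$. Define*

$$C_J=\int E\Big[\prod_c\pi_c(\eta)^{k_c/2}\Big]D(\eta)\,d\eta.\tag{5}$$

*(a) If $C_J>0$, then $r_n$ equals (1). If $C_J=0$, then $\lambda<d/2$.*

*(b) Suppose that $C_J>0$ and that $\pi(\eta)$ is nonrandom for almost every $\eta$. Then the total variation distance between the NML distribution and the mixture with the Jeffreys prior $\prod_c\pi_c^{k_c/2}D/C_J$ tends to zero.*

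*Remark 3:* For a strongly connected finite-state machine, $\pi_c$ is the stationary probability of the context $c$. Thus (a) contains the minimax values of [17, 19]. Those papers also attain the values by Bayes mixtures, which is impossible for general pushdown models by Theorem 4(b).

### 3.2 Explicit Formula for Finite-State Machines

Consider a finite-state model in which each state is its own context, and each state with two or more symbols is free. Its graph has one edge for each state and permitted symbol.

Call a strongly connected component $K$ *cyclic* if it has an internal edge. In that case let $d_K$ be the number of internal edges minus the number of states. Let $C_K$ be the integral (5) for the machine consisting of the internal edges. If $d_K=0$, then $K$ is a simple cycle and $C_K=1$. Put

$$h(K)=\begin{cases}1,&K\text{ not cyclic},\\ 1/e,&K\text{ a simple cycle},\\ \Gamma(d_K/2)\,C_K/e,&d_K>0.\end{cases}$$

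A *route* $R$ consists of distinct components $K_0,\dots,K_m$ ($m\ge0$) and a choice of an edge from each $K_i$ to $K_{i+1}$. We require that $K_0$ contain the initial state and that $K_m$ be cyclic. Define

$$\lambda_R=\frac12\sum_{K_i\text{ cyclic}}d_{K_i},\qquad \mu_R=\#\{i<m:K_i\text{ is a simple cycle}\},$$

$$W_R=\Gamma(1+d_{K_m}/2)\,C_{K_m}\prod_{i<m}h(K_i).$$

**Theorem 3** *For such a model, let $(\lambda,\mu)$ be the lexicographic maximum of $(\lambda_R,\mu_R)$, and let $W$ be the sum of $W_R$ over the routes attaining it. Then*

$$r_n=\lambda\log\frac n{2\pi}+\mu\log\log n+\log\frac W{\Gamma(\lambda+1)}+o(1).$$

### 3.3 Sharpness

A *two-counter model* is defined like a pushdown model, with the stack replaced by two counters that can be tested for zero. A *hidden finite-state model* is a finite-state model whose transitions carry labels, where only the labels are observed.

**Theorem 4** *There are models with rational fixed probabilities that have the following properties.*

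*(a) For each rational $\lambda\ge0$ and each integer $\mu\ge0$, some pushdown model has exponents $(\lambda,\mu)$.*

*(b) Some pushdown model has $r_n=\frac12\log n+O(1)$, while every Bayes mixture over the model has maximum regret at least $\log n-O(1)$, even if its prior depends on $n$.*

*(c) Some two-counter model has*
$$r_n=\Big(1-\frac{\pi}{2\arccos(-1/3)}\Big)\log n+O(1).$$

*(d) Some hidden finite-state model with two parameters has*
$$r_n=\frac14\Big(3-\frac{\log5}{\log(5/2)}\Big)\log n+O(1).$$

*The coefficients in (c) and (d) are transcendental.*

## 4 Examples

**Grammars.** Take a context-free grammar in which every nonterminal is reachable and derives a terminal string. The data are the rules used in the leftmost derivations of successive sentences, cut off after $n$ rules. The context is the nonterminal being expanded. This is a pushdown model, and $d$ is the number of rules minus the number of nonterminals.

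For each nonterminal, choose the first rule of a derivation tree of minimum height. If these rules have probability one, the mean offspring matrix is nilpotent. Hence its spectral radius is below 1 for all nearby positive $\eta$. For these $\eta$, the derivations are i.i.d. with finite mean length, and every nonterminal has positive frequency. Therefore $C_J>0$, and (1) holds for every such grammar. The integral (5) runs over all parameters, including those with infinite derivations.

**Left-to-right chains.** Take $m$ states in a row, each with a loop and an edge to the next, followed by an absorbing state. There are $m$ parameters, but Theorem 3 gives

$$r_n=m\log\log n-m+o(1).$$

**A shared context.** Toss a coin with unknown bias $\eta$ until two successive ones appear, at time $\tau$, and then enter an absorbing state. This machine has three states, two of which share a context.

Put $\eta=y/\sqrt n$ in (3). Then $\tau/n$ tends in distribution to an exponential variable of rate $y^2$, and $\rho\to1$ in probability. Since $E\tau\le2\eta^{-2}$, the range $\eta>1/2$ contributes $O(1)$, and on the remaining range the rescaled integrand is $O(y^{-1/2}\min(1,1/y))$. Dominated convergence gives

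$$\frac{\sqrt{2\pi}\,S_n}{n^{1/4}}\to\int_0^\infty y^{-1/2}\int_0^1e^{-y^2t^2}\,dt\,dy=\Gamma(1/4).$$

Thus $r_n=\frac14\log n+\log(\Gamma(1/4)/\sqrt{2\pi})+o(1)$.

## 5 Proofs

Throughout, $z=1-\delta$, $L=\log(1/\delta)$ and $\delta\downarrow0$. Define

$$\Phi(\delta)=\delta\sum_{n\ge0}S_nz^n.$$

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. By the Tarski–Seidenberg theorem, sets defined by first-order formulas over the reals are semialgebraic, and quantifiers can be eliminated effectively when the coefficients are rational [3]. We also use the following two results.

**Fact A** (Comte, Lion & Rolin [9]; see also [8]). *Let $f(\delta,y)$ be semialgebraic, and integrable in $y$ for each $\delta\in(0,1)$. Then $\int f(\delta,y)\,dy$ is a polynomial in globally subanalytic functions of $\delta$ and logarithms of positive such functions. In particular, near $0$ it is a finite sum $\sum_{i\ge0}g_i(\delta)L^i$, where each $g_i$ is a convergent Puiseux series with finitely many negative powers.*

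These sums form a linear space. A positive one is asymptotic to $B\delta^{-\lambda}L^\mu$ with $B>0$, $\lambda\in\mathbb Q$ and $\mu\in\mathbb Z_{\ge0}$.

**Fact B** (Karamata; [11, XIII.5, Theorem 5]). *Let $a_n\ge0$ be nondecreasing, and let $B>0$ and $\lambda,\mu\ge0$. Then $\delta\sum a_nz^n\sim B\delta^{-\lambda}L^\mu$ if and only if $a_n\sim Bn^\lambda(\log n)^\mu/\Gamma(\lambda+1)$.*

### 5.1 Proof of Theorem 1

Let $\Omega$ be the open set of positive vectors $w=(w_c^a)$ with $\sum_aw_c^a<1$ for every $c$. For a polynomial $P$, put

$$F_P(w)=\sum_xP(N(x))\,w^{N(x)},$$

where $x$ runs over strings of all lengths. The next lemma is the only place where the machine enters the proof. Its equations are the classical ones for pushdown automata [7, 14].

**Lemma 1** *$F_P$ is finite and semialgebraic on $\Omega$.*

*Proof:* The strings of length $n$ have total weight at most $(\max_c\sum_aw_c^a)^n$. So $F_1$ is analytic on $\Omega$. The function $F_P$ is obtained from $F_1$ by the operators $w_c^a\,\partial/\partial w_c^a$, which preserve semialgebraicity. It suffices to treat $F_1$.

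Give weight 1 to a silent move, and weight $w_c^a$ to a move reading $a$ at context $c$. Consider computations starting in state $q$ with the single symbol $B$ on the stack. Let $Y_{qBr}$ be the total weight of those that end by emptying the stack in state $r$. Let $Z_{qB}$ be the total weight of those that never empty it and end at a reading head.

Write a move from $(q,B)$ as $(q_0,B_1\cdots B_l)$, with weight $\omega$. Splitting at the first move, and at the times when the symbols $B_i$ become exposed, gives

$$Y_{qBr}=\sum_{\text{moves}}\omega\sum_{q_1,\dots,q_l}1\{q_l=r\}\prod_{i=1}^lY_{q_{i-1}B_iq_i},$$

$$Z_{qB}=1\{(q,B)\text{ is reading}\}+\sum_{\text{moves}}\omega\sum_{j=1}^l\ \sum_{q_1,\dots,q_{j-1}}\Big(\prod_{i<j}Y_{q_{i-1}B_iq_i}\Big)Z_{q_{j-1}B_j}.$$

We read these equations in $[0,\infty]$, with $0\cdot\infty=0$. By induction on $t$, every solution dominates the weights of the computations with at most $t$ moves. Hence $(Y,Z)$ is the least solution.

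Being the least solution is a first-order condition, after splitting into finitely many cases according to which coordinates are infinite. By determinism, each string corresponds to exactly one computation ending at a reading head. Thus $F_1$ is the coordinate of $Z$ at the initial head, and it is semialgebraic. **Q.E.D.**

**Lemma 2** *For every $\epsilon\in(0,1)$ there is a finite linear combination $\Phi_\epsilon$ of integrals as in Fact A such that*

$$(1-\epsilon)\Phi(\delta)\le\Phi_\epsilon(\delta)\le(1+\epsilon)\Phi(\delta)\qquad(0<\delta<1).$$

*Proof:* By the beta integral,

$$(j+1)^{k/2}=\gamma_k(j)\,(j+1)^k\int_0^1u^j(1-u)^{k/2-1}du,$$

where $\gamma_k(j)>0$ tends to $1/\Gamma(k/2)$. Introduce a variable $u_c\in(0,1)$ for each free context, and put $u_c=1$ for fixed contexts. Let

$$P(N)=\prod_c(n_c+1)^{k_c},\qquad d\nu=D(\eta)\prod_c(1-u_c)^{k_c/2-1}\,du\,d\eta.$$

The measure $\nu$ is finite and has a semialgebraic density. With $(u\eta)_c^a=u_c\eta_c^a$, formula (2) becomes

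$$p(x|\hat\eta)=\rho_1(N)\,P(N)\int(u\eta)^N\,d\nu,\tag{6}$$

where $\rho_1=(2\pi)^{-d/2}\rho\prod_c\gamma_{k_c}(n_c)$.

Each factor of $\rho_1$ is a positive sequence with a positive limit, evaluated at $j=n_c$ or $j=n_c^a$. Such a sequence is a continuous function of $2^{-j}$ on the compact set $\{0,1,1/2,1/4,\dots\}$, and is bounded away from zero. By the Weierstrass theorem, polynomials in $2^{-j}$ approximate it with arbitrarily small uniform relative error.

Multiplying these polynomials, we obtain finitely many real numbers $b_i$, and vectors $v_i$ with entries in $(0,1]$, such that

$$(1-\epsilon)\rho_1(N)\le\sum_ib_iv_i^N\le(1+\epsilon)\rho_1(N)\quad\text{for all }N.\tag{7}$$

With products of vectors taken entrywise, define

$$I_v(\delta)=\delta\int F_P(z\,v\,u\eta)\,d\nu.$$

The argument of $F_P$ lies in $\Omega$, and $F_P(zvu\eta)\le\sum_n(n+1)^dz^n$. By Lemma 1, Fact A applies to $I_v$. Now multiply (7) by the positive quantity $\delta z^{|x|}P(N)\int(u\eta)^Nd\nu$ and sum over $x$. By (6), the function $\Phi_\epsilon=\sum_ib_iI_{v_i}$ has the required property. **Q.E.D.**

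*Remark:* Signed mixture representations of NML at a fixed length appear in [2]. Here we need one representation for all lengths, with a semialgebraic density.

*Proof of (4):* By Fact A, $\Phi_\epsilon\sim B_\epsilon\delta^{-\lambda}L^\mu$ with $B_\epsilon>0$. The exponents do not depend on $\epsilon$, because $\Phi_\epsilon\asymp\Phi$. Also $\lambda\ge0$, because $\Phi\ge1$.

The upper and lower limits of $\Phi/(\delta^{-\lambda}L^\mu)$ are positive and finite. Their ratio is at most $(1+\epsilon)/(1-\epsilon)$ for every $\epsilon$, so they are equal. Since $S_n$ is nondecreasing, Fact B gives (4).

*Computation of $(\lambda,\mu)$:* Let $\mathbf 1$ be the vector of ones. Since $\rho_1\asymp1$, we have $I_{\mathbf 1}\asymp\Phi$. Therefore

$$\zeta(s)=\int_0^{1/2}\delta^{s-1}I_{\mathbf 1}(\delta)\,d\delta$$

is finite exactly for $s>\lambda$, and $\zeta(s)\asymp(s-\lambda)^{-\mu-1}$ as $s\downarrow\lambda$.

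Write $I_{\mathbf 1}$ as the volume under the graph of its integrand, and write the height as $t/(1-t)$. Then

$$\zeta(s)=\int_G\delta^{s-1}(1-t)^{-2},$$

where $G$ is a bounded semialgebraic set. The proof of Lemma 1 and quantifier elimination describe $G$ by nonzero polynomials over $\mathbb Q$. Let $f$ be the product of these polynomials with $\delta(1-t)$, and remove the null set $\{f=0\}$ from $G$.

Constructive resolution of singularities [4, 5] computes a proper birational map $g$ from a smooth variety. It is an isomorphism over $\{f\ne0\}$, and the zeros of $f\circ g$ and of the Jacobian form a divisor with simple normal crossings.

The closure $\overline G$ of $g^{-1}(G)$ is compact. Near each of its points, in suitable local coordinates $y_i$, the set $g^{-1}(G)$ is a nonempty union of orthants. The transformed integrand there is a positive unit times $\prod_i|y_i|^{a_is+b_i}$, with integers $a_i\ge0$ and $b_i$. The local integral is infinite unless all $a_is+b_i+1$ are positive. When they are, it has order $\prod_i(a_is+b_i+1)^{-1}$.

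Hence $\lambda$ is the largest ratio $-(b_i+1)/a_i$ with $a_i>0$ that occurs on $\overline G$. Likewise $\mu+1$ is the largest number of indices attaining this ratio at one point. The integers $a_i,b_i$ are multiplicities along the finitely many components of the divisor. Quantifier elimination decides which intersections of components meet $\overline G$, so both exponents are computable. **Q.E.D.**

### 5.2 Proof of Theorem 2

Fix a positive $\eta$ and a monomial $P$ of degree $j$ in the variables $n_c$. The sequence $a_n=E_\eta P(N(x^n))$ is nondecreasing and is at most $(n+1)^j$. The function

$$\delta^{j+1}\sum_na_nz^n=\delta^{j+1}F_P(z\eta)$$

is bounded and semialgebraic, so it has a limit $B\ge0$. If $B>0$, Fact B gives $a_n/n^j\to B/j!$. If $B=0$, the inequality $a_nz^n/\delta\le F_P(z\eta)$ at $\delta=1/n$ gives $a_n/n^j\to0$. Thus all moments of the bounded vector $(n_c/n)$ converge, and it converges in distribution.

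Each $n_c^a-\eta_c^an_c$ is a martingale with bounded increments, so it is $o(n)$ in probability. On the event that $n_c\ge\epsilon n$ for all free $c$, we therefore have $\rho\to1$ in probability. Off that event, $\prod_c((n_c+1)/n)^{k_c/2}\le\sqrt\epsilon+o(1)$. Since $\epsilon$ is arbitrary and $\rho$ is bounded,

$$E_\eta\Big|\rho\prod_c\Big(\frac{n_c+1}n\Big)^{k_c/2}-\prod_c\Big(\frac{n_c}n\Big)^{k_c/2}\Big|\to0.\tag{8}$$

Dominated convergence in (3) now gives $(2\pi/n)^{d/2}S_n\to C_J$. This is (1) if $C_J>0$. If $C_J=0$, it forces $\lambda<d/2$, because $\mu\ge0$ in Theorem 1.

For (b), let $m_J$ be the Jeffreys mixture. By (2),

$$\sum_{x^n}\Big|\Big(\frac{2\pi}n\Big)^{d/2}p(x^n|\hat\eta)-C_Jm_J(x^n)\Big|\le\int E_\eta\Big|\rho\prod_c\Big(\frac{n_c+1}n\Big)^{k_c/2}-\prod_c\pi_c^{k_c/2}\Big|D\,d\eta.$$

The right side tends to zero by (8) and dominated convergence. Normalizing proves (b). **Q.E.D.**

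### 5.3 Proof of Theorem 3

Classify paths by the edges they use between components. Different components share no parameters, so the maximized likelihood factors over the components. Thus $\sum S_nz^n$ is a finite sum of products, with one factor for each component visited.

By Theorem 2 and Fact B, a final cyclic component $K$ gives a factor asymptotic to

$$\Gamma(1+d_K/2)\,C_K\,(2\pi\delta)^{-d_K/2}\,\delta^{-1}.\tag{9}$$

A noncyclic component gives the factor $z$ if it is left, and 1 if it is final.

Now let a cyclic component $K$ be left by a given edge at state $s$, and call its factor $H$. Suppose that the internal path has departed from $s$ exactly $j$ times. Appending the exit edge multiplies its maximized likelihood by

$$g(j)=\frac{j^j}{(j+1)^{j+1}},\qquad g(j)\le\frac1{j+1},\qquad g(j)\sim\frac1{ej}.$$

For a simple cycle there is one path for each $j$, and its length is affine in $j$. Hence $H\sim L/e$.

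Suppose $d_K>0$. In the machine restricted to $K$, let $\tau_0<\tau_1<\cdots$ be the times of the visits to $s$. Formula (2) for that machine gives

$$H=z(2\pi\delta)^{-d_K/2}\int E_\eta[T_\delta]\,D\,d\eta,\qquad T_\delta=\delta^{d_K/2}\sum_{j\ge0}g(j)z^{\tau_j}\rho\prod_c(n_c+1)^{k_c/2},$$

where the counts are taken at time $\tau_j$. For positive $\eta$, almost surely $\tau_j\sim j/\pi_s$, $n_c\sim\pi_c\tau_j$ and $\rho\to1$. Therefore

$$T_\delta\to e^{-1}\Gamma(d_K/2)\prod_c\pi_c^{k_c/2}\quad\text{almost surely}.$$

To justify integration of this limit, put $Y=\sup_j(\tau_j+1)/(j+1)\ge1$ and $\phi(t)=t^{d_K/2}e^{-t}$. Then

$$T_\delta\le C\sum_j\frac{\phi(\delta(\tau_j+1))}{j+1}\le C'(1+\log Y).$$

Indeed, $j+1\le\tau_j+1\le Y(j+1)$. The terms with $Y\delta(j+1)\le1$ or $\delta(j+1)\ge1$ sum to $O(1)$, and the others sum to $O(1+\log Y)$.

The variable $\tau_0+1$ and the i.i.d. gaps $\tau_j-\tau_{j-1}$ have means at most $M=1+|K|\eta_{\min}^{-|K|}$, where $\eta_{\min}$ is the least entry of $\eta$. Markov's inequality and the maximal inequality for averages give $\Pr(Y>y)\le2M/y$. So $E_\eta\log Y\le1+\log(2M)$, which is integrable against $D$. Dominated convergence yields

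$$H\sim h(K)(2\pi\delta)^{-d_K/2}.$$

Together with (9), a route $R$ contributes $(1+o(1))\,W_R(2\pi\delta)^{-\lambda_R}L^{\mu_R}$ to $\Phi$. A chain of components ending in a noncyclic one extends to a route of strictly larger order, so it is negligible. Fact B completes the proof. **Q.E.D.**

### 5.4 Proof of Theorem 4

**(a)** Let the block $M_j$ toss its own free coin until $j$ successive ones appear, at time $\tau$. Let $H_j$ be the sum of $p(x|\hat\eta)z^{|x|}$ over finished strings. Let $U_j$ be $\delta$ times the same sum over unfinished strings.

For bias $\eta$, put $m=\eta^{-j}$. Then $E\tau\le jm$ and $\Pr(\tau\le t)\le t/m$, so $\Pr(m/4<\tau\le4jm)\ge1/2$. By (2) and Jensen's inequality, for $\delta\le1/2$,

$$H_j+U_j\le C\int_0^1\min(\eta^{-j},\delta^{-1})^{1/2}D\,d\eta,\qquad H_j\ge C^{-1}\int_{\delta^{1/j}}^1\eta^{-j/2}D\,d\eta.$$

Thus $U_j=O(H_j)$, $H_1\asymp L$, and $H_j\asymp\delta^{-(j-1)/(2j)}$ for $j\ge2$.

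Placing $M_j$ before a model changes $\Phi$ to $U_j+H_j\Phi\asymp H_j\Phi$. Starting from an absorbing state, we can therefore add 1 to $\mu$, or $(j-1)/(2j)$ to $\lambda$, as often as we wish. This settles $\lambda=0$. Four copies of $M_2$ add 1, and two copies of $M_q$ add $1-1/q$. So for each $q\ge2$, every multiple of $1/q$ that is at least $q$ is obtained, with any $\mu$.

It remains to divide $\lambda$ by a power $2^i$. We use nested critical branching, which is also the source of the dyadic exponents in [1]. The procedure $Q_0$ does nothing. The procedure $Q_i$ calls $Q_{i-1}$, tosses a fair coin, and on a one calls itself twice. A stack implements this recursion. The generating functions of the numbers of tosses satisfy

$$f_0=1,\qquad f_i=zf_{i-1}(1+f_i^2)/2.$$

Solving the quadratic gives $1-f_i\sim\sqrt{2(1-zf_{i-1})}$, and hence $1-zf_i\asymp\delta^{2^{-i}}$.

Run $Q_i$ before each symbol of a finite-state model. The new Shtarkov sum is $E\,S_{J_n}$, where the number $J_n$ of original symbols depends only on the fair tosses. If $n$ is geometric with ratio $z$, then $J_n$ is geometric with ratio $zf_i$. So $\Phi(\delta)$ becomes $\Phi(1-zf_i)$, and $(\lambda,\mu)$ becomes $(2^{-i}\lambda,\mu)$. This proves (a).

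**(b) and (c)** Toss a free three-sided die before each step of a random walk with fixed step probabilities. The walk starts with all coordinates equal to 1. The machine is absorbed at the first step $\tau$ at which a coordinate is zero. If $\Pr(\tau>t)\asymp t^{-\gamma}$ with $\gamma<1$, then (3) gives

$$S_n\asymp E[1+\min(\tau,\lceil n/2\rceil)]\asymp n^{1-\gamma}.$$

For (b), use the simple symmetric walk on one counter, for which $\gamma=1/2$. Fix a surviving path of the walk. Its probability cancels from the regret of any Bayes mixture. The maximum of that regret over the outcomes of the die is at least the minimax regret for $\lceil n/2\rceil$ tosses, which is $\log n+O(1)$.

For (c), give probability $1/5$ to each of $\pm(1,0),\pm(0,1)$, and $1/10$ to each of $\pm(1,1)$. The coordinates have correlation $1/3$. Normalizing the covariance maps the quadrant to a wedge of angle $\psi=\arccos(-1/3)$.

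By Denisov & Wachtel [10, Theorem 1], a centered walk with bounded steps and identity covariance, started deep enough in this wedge, survives $t$ steps with probability $\asymp t^{-\pi/(2\psi)}$. Our walk reaches such points with positive probability, and survival is monotone in the starting point. Hence $\gamma=\pi/(2\psi)<1$.

The number $e^{i\psi}$ is algebraic. It is not a root of unity, since $2\cos\psi=-2/3$ is not an algebraic integer. By the Gelfond–Schneider theorem, $\psi/\pi$ is transcendental. Irrational wedge exponents were used in a similar way for lattice paths in [6].

**(d)** Take two free coins with biases $\xi$ and $\theta$. The machine repeats the following round.

1. Toss the $\xi$-coin twice, visibly. If both results are one, enter an absorbing state.
2. Toss the $\xi$-coin again, with the same label for both results.
3. On a one, output a run of $\ell\ge0$ marks with probability $A_\ell=2^{-\ell-1}$, an end mark, and a toss $y$ of the $\theta$-coin. On a zero, do the same with probability $B_\ell=4\cdot5^{-\ell-1}$ and a fair toss $y$.

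With $\theta_1=\theta$ and $\theta_0=1-\theta$, the observed pair $(\ell,y)$ has probability

$$f(\ell,y)=\xi A_\ell\theta_y+(1-\xi)B_\ell/2.$$

Put $\kappa=\log5/\log(5/2)$. It lies in $(1,2)$ and is irrational, so it is transcendental by the Gelfond–Schneider theorem. We show that $S_n\asymp n^{(3-\kappa)/4}$.

*Upper bound.* The first $n$ labels are a function of the output of the first $n$ rounds. If $q$ is the law of that output, then $S_n\le\sum\sup_{\xi,\theta}q$. For each outcome, the fundamental theorem of calculus in each variable gives

$$\sup q\le\int_0^1\!\!\int_0^1\big(q+|\partial_\xi q|+|\partial_\theta q|+|\partial_\xi\partial_\theta q|\big)\,d\xi\,d\theta.\tag{10}$$

The expected number of rounds started is at most $m=\min(n,\xi^{-2})$. The Fisher information of one round about $\xi$ is at most $3/(\xi(1-\xi))$, since hiding a toss cannot increase it. The information about $\theta$ is at most

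$$\sum_{\ell,y}\frac{(\xi A_\ell)^2}{f(\ell,y)}\le\frac2{\theta(1-\theta)}\sum_\ell\min\Big(\xi A_\ell,\frac{\xi^2A_\ell^2}{(1-\xi)B_\ell}\Big)\le\frac{C\xi^\kappa}{\theta(1-\theta)}.$$

The last step is immediate for $\xi>1/2$. For $\xi\le1/2$, split the sum into two geometric series at $(5/2)^\ell=1/\xi$.

Let $U=\partial_\xi\log q$ and $V=\partial_\theta\log q$. In round $i$, let $U_i'=\partial_\xi\log f$ and $V_i=\partial_\theta\log f$, both being zero if step 3 is not reached. Then

$$\frac{\partial_\xi\partial_\theta q}q=UV+\frac V\xi-\sum_iU_i'V_i.$$

Put $a^2=m/(\xi(1-\xi))$ and $b^2=m\xi^\kappa/(\theta(1-\theta))$. The scores are sums of martingale differences. So $EU^2$ and $E\sum U_i'^2$ are $O(a^2)$, and $EV^2=E\sum V_i^2=O(b^2)$. Summing (10) and applying the Cauchy–Schwarz inequality gives

$$S_n\le C\iint(1+a+b/\xi+ab)\,d\xi\,d\theta=O\big(1+n^{1/4}+n^{(2-\kappa)/4}+n^{(3-\kappa)/4}\big).$$

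The last term is the largest.

*Lower bound.* Restrict $\xi$ to $[n^{-1/2}/2,n^{-1/2}]$, and put $t=\lfloor\epsilon n\rfloor$. Absorption in the first $t$ rounds has probability at most $\epsilon$, and the mean length of a round is bounded. For a small fixed $\epsilon$, these $t$ rounds are therefore completed within $n$ labels with probability at least $0.9$.

Choose an integer $\ell_0$ with $(5/2)^{\ell_0}\asymp\sqrt n$. Then $5^{-\ell_0}\asymp\xi2^{-\ell_0}\asymp n^{-\kappa/2}$. Among the $t$ rounds, let $X_1$ count those whose first toss is one. Let $X_2$ count those with $\ell\ge\ell_0$ and $y=1$. If absorption is ignored, these counts are binomial, with

$$EX_1=t\xi,\qquad\operatorname{Var}X_1=O(n^{1/2}),$$

$$EX_2=t\big(\xi2^{-\ell_0}\theta+(1-\xi)5^{-\ell_0}/2\big),\qquad\operatorname{Var}X_2=O(n^{1-\kappa/2}).$$

Take a grid with mesh $Cn^{-3/4}$ in $\xi$ and $Cn^{-(2-\kappa)/4}$ in $\theta$. To each grid point assign the event that the $t$ rounds are completed in time and both counts are within three standard deviations of their means. By Chebyshev's inequality, this event has probability at least $1/2$ under its own grid point.

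For a large constant $C$ these events are disjoint: $X_1$ separates different values of $\xi$, and for equal $\xi$, $X_2$ separates different values of $\theta$. Hence $S_n$ is at least half the number of grid points, which is of order $n^{(3-\kappa)/4}$. **Q.E.D.**

## 6 Concluding Remark

For deterministic pushdown models with free and fixed contexts, the minimax regret always has the form (4), and the Jeffreys formula is exactly the case $\lambda=d/2$. Outside Theorems 2 and 3, we prove that $A$ exists but give no general formula for it. We have no rate for the $o(1)$ term and no efficient algorithm for the exponents. The corresponding questions for expected redundancy, and for general algebraic constraints on the parameters, are left open.
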